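# A Local Pinsker Formula, and One Exactly Minimax Estimator for All Derivatives of a Density on ℝ or ℝ⁺

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the integrated squared error for the $d$th derivative of a density on $\mathbb R$ or $\mathbb R^+$, and prove a form of Pinsker's theorem in which no regularity class appears. Suppose that the density oscillates around $f$ and that the energy of order $s$ of the oscillations is distributed according to a measure $\mu$. On compact sets, the best possible risk is then equivalent to $P_{s,d}\,n^{\theta-1}\int(d\mu/dx)^\theta f^{1-\theta}$, where $\theta=(2d+1)/(2s+1)$. The derivatives of one explicit estimator attain this value for all $d$, $s$, $f$ and $\mu$. We deduce exact minimax risks, attained by the same estimator, on Sobolev–Hermite balls, Sobolev–Laguerre balls, and weighted Sobolev balls with unknown weight and no boundary condition. In the Laguerre case, the classical rate is attainable around a given density if and only if $\mathbb E[X^{-(d+1/2)s/(s-d)}]$ is finite. For $d\ge1$, Laguerre projection estimators do not attain this rate uniformly when the support reaches the origin.

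AMS Classification: 62G05, 62G07, 62G20

Keywords: derivatives of a density, Pinsker bound, defect measure, spatial adaptation, Hermite basis, Laguerre basis

## 1. INTRODUCTION

### 1.1. Motivations and Content

Consider an i.i.d. sample $X_1,\dots,X_n$ whose density $f$ lives on $\mathbb R$ or $\mathbb R^+$. Comte, Duval and Sacko [6] estimate $f^{(d)}$ by projection on the Hermite or Laguerre basis, and obtain the rate $n^{-2(s-d)/(2s+1)}$ for densities of regularity $s$. Their study brings out three questions.

(1) Their variance bound requires a moment: $\mathbb E|X_1|^{2/3}$ in the Hermite case and $\mathbb E X_1^{-d-1/2}$ in the Laguerre case. Is this a feature of the estimator or of the problem? Which functional of $f$ measures the true difficulty?

(2) When $f(0)>0$, they obtain slower rates on $\mathbb R^+$, and they observe that the literature often avoids this difficulty by assuming periodicity. Does the boundary have a cost?

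(3) Each basis comes with its own regularity classes, which the statistician has no reason to know. Can a single estimator be efficient for all of them, and for all derivatives?

Exact minimax risks on ellipsoids go back to Pinsker [21]. For densities in ordinary Sobolev balls, exact constants and adaptive estimators are given in [8, 11, 13, 16, 23]. For regression without periodicity, see [17, 20]. The closest result to ours is that of Efromovich [12]: on periodic Sobolev classes, the derivatives of one blockwise estimator are all exactly minimax. In these works, adaptation concerns the index and the radius of a ball whose shape is given.

Adaptation to regularity that varies in space [10, 19], adaptation near a boundary [3], and estimation in the Hermite and Laguerre bases [2, 5, 6, 7] have been studied at the level of rates. The same holds for the recovery of derivatives from Laguerre coefficients under deterministic noise [25]. As far as we know, no exact result is available for density derivatives on Sobolev–Laguerre balls, or for adaptation to an unknown weight function.

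We answer the three questions by dispensing with the class. The risk is governed by the way in which the high-frequency energy of the density is spread along the line. This is a measure $\mu$, a defect measure in the sense of Gérard [14] and Tartar [28]. Our results are the following.

- The optimal risk is proportional to the Hellinger integral $\int(d\mu/dx)^\theta f^{1-\theta}$. One estimator attains it, whatever $d$, $s$, $f$, $\mu$ and the weight in the loss (Theorems 2.1 and 2.2).
- On a ball of principal part $\int a\,|f^{(s)}|^2$, the exact difficulty at $f$ is measured by $\mathbb E[a(X_1)^{-(2d+1)/(2(s-d))}]$. Under a logarithmic moment condition, our estimator is exactly minimax without knowing the function $a$ (Theorems 2.3 and 2.4).
- In particular, the Hermite problem involves no moment, and the boundary has no cost on ordinary Sobolev balls. The Laguerre problem involves a negative moment which, for $d\ge1$, is of strictly higher order than the one in [6].

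An integral of the same form, $\int|f''|^{2/5}f^{4/5}$, is classical for the risk of a kernel estimator with ideal local bandwidth at a fixed density [29]. Here the formula is a bound on all estimators, and it is attained from the data.

The components of the estimator are known. They are blockwise shrinkage [11, 12], applied in the time–frequency plane as in audio denoising [30]; thresholds based on empirical variances [18, 22]; and one-sided reproducing formulas [24]. The lower bound uses the van Trees inequality [15], with a localization in the spirit of [17].

Section 2 contains the estimator and the main results. Section 3 returns to projection estimators and to the boundary. Proofs are in Section 4 and Appendix A, and the quoted inequalities are in Appendix B.

### 1.2. Notations and Definition of the Energy Measure

The support is $I=\mathbb R$ or $I=\mathbb R^+=(0,\infty)$, and $\|\cdot\|$ is the $\mathbb L^2$ norm. Set
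$$g^*(\xi)=\int g(x)e^{-i\xi x}dx,\qquad |g|_s^2=\frac1{2\pi}\int|\xi|^{2s}|g^*(\xi)|^2d\xi .$$
Throughout, $d\ge0$ is an integer and $s>d\vee\frac12$ is real. We write
$$\theta=\frac{2d+1}{2s+1},\qquad q=\frac{\theta}{1-\theta}=\frac{2d+1}{2(s-d)},\qquad r_n=n^{\theta-1}=n^{-\frac{2(s-d)}{2s+1}},$$
$$P_{s,d}=\frac{(2s+1)^\theta}{2d+1}\left(\frac{s-d}{\pi(s+d+1)}\right)^{1-\theta}.$$

Let $O\subset I$ be an open interval and $\mu$ a nonnegative Radon measure on $O$. We denote by $\dot\mu$ the density of the absolutely continuous part of $\mu$. Let $f$ be a density on $I$ that belongs to $H^s_{\rm loc}(O)$, so that $f$ is continuous on $O$.

**Definition 1.1.** $\mathcal S_s(f,\mu)$ is the set of sequences $(f_n)$ of densities on $I$ such that $f_n\in H^s_{\rm loc}(O)$, $f_n\to f$ in $\mathbb L^2_{\rm loc}(O)$, and
$$\limsup_n|\zeta(f_n-f)|_s^2\le\int\zeta^2d\mu\qquad\text{for all }\zeta\in C_c^\infty(O).\tag{1}$$

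Let $(g_n)$ be bounded in $H^s_{\rm loc}(O)$ and tend to $0$ in $\mathbb L^2_{\rm loc}(O)$. It has *defect measure* $\mu$ if $|\zeta g_n|_s^2\to\int\zeta^2d\mu$ for all $\zeta\in C_c^\infty(O)$. For integer $s$, this means that $|g_n^{(s)}|^2dx\to\mu$ vaguely. The following standard fact shows that (1) covers, up to extraction, all locally bounded sequences in $H^s$.

**Lemma 1.1.** *Every such sequence $(g_n)$ has a subsequence with a defect measure.*

## 2. ESTIMATION OF THE DERIVATIVES

### 2.1. Definition of the Estimator

For $n\ge3$, put $R=\exp((\log n)^{4/5})$ and $\delta=1/R$. Let $U=[-R,R]$ if $I=\mathbb R$, and $U=[2\delta,R]$ if $I=\mathbb R^+$. Fix a real $\eta\in C_c^\infty(-1,1)$ with $\|\eta\|=1$, and set
$$\eta_u(x)=R^{1/2}\eta(R(x-u)),\qquad\chi(x)=\int_U\eta_u(x)^2du\in[0,1].$$
We estimate $\chi f$ and $(1-\chi)f$ separately.

**2.1.1. The interior part.** For $l\ge1$, let $B_l=\{\xi:(l-1)^2\le|\xi|<l^2\}$ and $\|c\|_l^2=\frac1{2\pi}\int_{B_l}|c|^2$. Define
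$$\widehat c_u(\xi)=\frac1n\sum_{i=1}^n\eta_u(X_i)e^{-i\xi X_i},\qquad \widehat V_{u,l}=\frac{|B_l|}{2\pi n}\Big(\frac1n\sum_{i=1}^n\eta_u(X_i)^2+l^{-1/8}\Big).$$
On $B_l$, set $\widetilde c_u=(1-\widehat V_{u,l}/\|\widehat c_u\|_l^2)_+\,\widehat c_u$ if $l\le\sqrt n$, and $\widetilde c_u=0$ otherwise. Then
$$\widehat f^{\rm int}(x)=\int_U\eta_u(x)\,\frac1{2\pi}\int\widetilde c_u(\xi)e^{i\xi x}d\xi\,du.$$

**2.1.2. The edge part.** Fix a real Schwartz function $K$ supported in $[1,\infty)$, with $\int K=1$ and $\int z^rK(z)dz=0$ for all integers $r\ge1$. Such a function is obtained from that of [26, Ch. VI, §3.2] by multiplicative convolution with a smooth probability density on $[1,2]$; see also [24].

For $x\in I$, let $K_jg(x)=2^j\int K(2^j(y-x))g(y)dy$. These operators commute and only use values of $g$ to the right of $x$. Put $\Delta_0=K_0$, $\Gamma_0=3K_0-2K_0^2$ and, for $j\ge1$,
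$$\Delta_j=K_j-K_{j-1},\qquad\Gamma_j=3(K_j+K_{j-1})-2(K_j^2+K_jK_{j-1}+K_{j-1}^2).$$
Since $\sum_{i\le j}\Gamma_i\Delta_i=3K_j^2-2K_j^3$, we have
$$g=\sum_{j\ge0}\Gamma_j\Delta_jg\quad\text{in }\mathbb L^p(I),\qquad g\in\mathbb L^p(I),\ p=1,2.\tag{2}$$
The kernel of $\Delta_j$ is $2^j\psi_j(2^j(y-x))$, with $\psi_0=K$ and $\psi_j(z)=K(z)-\frac12K(z/2)$ for $j\ge1$. Set
$$Z_{ij}(x)=2^j\psi_j(2^j(X_i-x))(1-\chi(X_i)),\qquad b_j=2^j\|\psi_j\|_\infty,\qquad t_j=(j+\log n)^{3/2},$$
$$\widehat\beta_j=\frac1n\sum_iZ_{ij},\qquad T_j=\frac1n\Big(\big(2t_j\textstyle\sum_iZ_{ij}^2\big)^{1/2}+8b_jt_j\Big),\qquad\widetilde\beta_j=\widehat\beta_j\mathbf 1_{|\widehat\beta_j|>2T_j}.$$
Our estimator is
$$\widehat f_n=\widehat f^{\rm int}+\widehat f^{\rm edge},\qquad\widehat f^{\rm edge}=\sum_{j\ge0}\Gamma_j\widetilde\beta_j.\tag{3}$$
The sum is finite, because $\widetilde\beta_j=0$ when $16t_j\ge n$. Thus $\widehat f_n$ is a smooth function that depends only on the sample and on $I$. We estimate $f^{(d)}$ by $\widehat f_n^{(d)}$.

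### 2.2. Risk Bound

**Theorem 2.1.** *Let $(f_n)\in\mathcal S_s(f,\mu)$ and let $w\ge0$ be continuous with compact support in $O$. Then*
$$\limsup_nr_n^{-1}\,\mathbb E_{f_n}\int w\,(\widehat f_n^{(d)}-f_n^{(d)})^2\le P_{s,d}\int w\,\dot\mu^\theta f^{1-\theta}.$$

**Remark 1.** Nothing is assumed outside $O$. The estimator therefore adapts to different values of $s$ in different regions, and singularities elsewhere do not affect it. The singular part of $\mu$ does not contribute to the risk.

### 2.3. Lower Bound

The bound of Theorem 2.1 cannot be improved for any choice of $(f,\mu,w,s,d)$.

**Theorem 2.2.** *Let $f,\mu,w$ be as above, and let $(\widetilde f_{n,d})$ be any sequence of estimators. There exists $(f_n)\in\mathcal S_s(f,\mu)$ such that $f_n-f$ is smooth and supported in $\operatorname{supp}w$, $|f_n-f|\le o(1)f$ uniformly, and*
$$\liminf_nr_n^{-1}\,\mathbb E_{f_n}\int w\,(\widetilde f_{n,d}-f_n^{(d)})^2\ge P_{s,d}\int w\,\dot\mu^\theta f^{1-\theta}.$$

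### 2.4. Definition of Regularity Classes

We now integrate the error over the whole of $I$. Let $N$ be a nonnegative quadratic form on a space $W\subset\mathbb L^2(I)$ that is complete for $\|g\|_W^2=\|g\|^2+N(g)$. Let $a>0$ be continuous on $I$. On $\mathbb R^+$, let $\rho(x)=(x\wedge1)^\kappa$ for some $\kappa\ge0$. On $\mathbb R$, let $\kappa=0$ and $\rho=1$.

We call $(W,N)$ a *class of order $s$, weight $a$ and exponent $\kappa$* if the following two conditions hold.

**(H1)** Functions of $H^s(\mathbb R)$ with compact support in $I$ belong to $W$, and $W\subset H^s_{\rm loc}(I)$, both inclusions being continuous. If $g_n\to0$ weakly in $W$ with defect measure $\mu$, then $\liminf N(g_n)\ge\int a\,d\mu$. If moreover the $g_n$ are supported in one compact subset of $I$, then $N(g_n)\to\int a\,d\mu$.

**(H2)** We have $a\ge c\rho^{2s}$ with $c>0$ and, for some integer $k>s$,
$$\sum_{i\ge0}4^{is}\mathcal K_i(g)^2\le C\|g\|_W^2,\qquad\mathcal K_i(g)=\inf_G\big\{\|g-G\|+2^{-ik}\|\rho^kG^{(k)}\|\big\}.$$

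Condition (H1) identifies the principal part of $N$. Condition (H2), written with a $K$-functional of Ditzian–Totik type [9], gives a rough control up to the ends of $I$.

Let $\varphi_j$ denote the orthonormal Hermite functions $h_j$ or the Laguerre functions $\ell_j(x)=\sqrt2L_j(2x)e^{-x}$. As in [6], the balls $W_H^s(D)$ and $W_L^s(D)$ are the sets $\{N\le D\}$ for $N(g)=\sum_jj^s\langle g,\varphi_j\rangle^2$.

**Lemma 2.1.** *The following are classes of order $s$:*

(i) *the Sobolev–Hermite space, with $a=2^{-s}$ and $\kappa=0$;*

(ii) *the Sobolev–Laguerre space, with $a(x)=(x/2)^s$ and $\kappa=1/2$;*

(iii) *for integer $s$ and any continuous $a\ge c\rho^{2s}$, the space of all $g\in\mathbb L^2(I)$ with $N(g)=\int_Ia\,|g^{(s)}|^2<\infty$.*

No boundary condition is imposed in (iii).

### 2.5. Exact Minimax Risk and Adaptation

Put $\omega=\rho^{-2sq}$. Let $L(x)=\log(2+|x|)$ on $\mathbb R$, and $L(x)=\log(2+x+1/x)$ on $\mathbb R^+$. Define
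$$\mathcal C(f,D)=P_{s,d}\,D^\theta\Big(\int_Ia^{-q}f\Big)^{1-\theta}.$$

**Theorem 2.3.** *Let $(W,N)$ be a class of order $s$. Let $f_n$ be densities converging weakly in $W$ to $f$, such that*
$$\sup_n\int\omega L^2f_n<\infty.\tag{4}$$
*Then*
$$\limsup_nr_n^{-1}\,\mathbb E_{f_n}\|\widehat f_n^{(d)}-f_n^{(d)}\|^2\le\mathcal C\big(f,\limsup_nN(f_n-f)\big).$$

For a density $f\in W$, $D>0$ and $0<\epsilon<1$, let $\mathcal F(f,D,\epsilon)$ be the set of densities $h\in W$ with $N(h-f)\le D$ and $|h-f|\le\epsilon f$. For a set $\mathcal F$ of functions, let
$$\mathcal R_n(\mathcal F)=\inf_{\widetilde f_{n,d}}\ \sup_{h\in\mathcal F,\ h\text{ a density}}\mathbb E_h\|\widetilde f_{n,d}-h^{(d)}\|^2 .$$

**Theorem 2.4.** *Let $(W,N)$ be a class of order $s$ and $\mathcal F=\mathcal F(f,D,\epsilon)$.*

(i) *$\liminf r_n^{-1}\mathcal R_n(\mathcal F)\ge\mathcal C(f,D)$, whether the right-hand side is finite or not.*

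(ii) *If $\int\omega f<\infty$, then $\limsup r_n^{-1}\mathcal R_n(\mathcal F)\le(1+\epsilon)\,\mathcal C(f,D)$.*

(iii) *If $\int\omega L^2f<\infty$, the bound in (ii) is attained by $\widehat f_n^{(d)}$.*

Letting $\epsilon\to0$ gives the local minimax constant at *every* density of the following spaces.

| Class | Local minimax constant at $f$ |
|---|---|
| Sobolev on $\mathbb R$ or $\mathbb R^+$ ($a=1$, integer $s$) | $P_{s,d}D^\theta$ |
| Sobolev–Hermite | $P_{s,d}(2^sD)^\theta$ |
| Sobolev–Laguerre | $P_{s,d}(2^sD)^\theta\,(\mathbb E_fX_1^{-\gamma})^{1-\theta}$ |

Here
$$\gamma=sq=\Big(d+\frac12\Big)\frac{s}{s-d}.$$
In the Laguerre case $\omega=(x\wedge1)^{-\gamma}$. Hence **the rate $r_n$ is attainable around $f$ if and only if $\mathbb E_fX_1^{-\gamma}<\infty$.**

We also obtain the exact risk on the balls considered in [6].

**Corollary 2.1.** *For all $D>0$, $\mathcal R_n(W_H^s(D))\sim P_{s,d}(2^sD)^\theta r_n$, and $\widehat f_n^{(d)}$ attains this risk.*

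**Corollary 2.2.** *Let $s>d\vee1$, and let $\mathcal F$ be the set of densities $f\in W_L^s(D)$ with $f(x)\le Mx^d$. Assume that some density satisfies $N(f)<D$ and $\sup_xf(x)/x^d<M$. Then*
$$\lim_nr_n^{-1}\mathcal R_n(\mathcal F)=\sup_{f\in\mathcal F,\ N(f)<D}\mathcal C\big(f,D-N(f)\big).$$
*The limit is finite if and only if $s>2d(d+1)$, and in that case $\widehat f_n^{(d)}$ attains it.*

## 3. FURTHER QUESTIONS

### 3.1. Comparison with the Laguerre Projection Estimator

The estimator of [6] is
$$\widehat f_{m,(d)}=\sum_{j<m}\Big(\frac{(-1)^d}{n}\sum_i\ell_j^{(d)}(X_i)\Big)\ell_j .$$
Heuristically, it keeps at the point $x$ the frequencies below $\sqrt{2m/x}$. The least favourable $\mu$ calls instead for a cut-off proportional to $x^{-s/(2(s-d))}$. The two profiles agree only for $d=0$, and the mismatch affects the rate.

**Proposition 3.1.** *Let $d\ge1$. Let $f$ be a density in the Sobolev–Laguerre space of order $s$ that satisfies the assumptions of [6, Theorem 2.1], and whose support contains $0$. For any deterministic sequence $(m_n)$,*
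$$r_n^{-1}\sup_{h\in\mathcal F(f,D,\epsilon)}\mathbb E_h\|\widehat f_{m_n,(d)}-h^{(d)}\|^2\longrightarrow\infty .$$

The perturbations used in the proof are smooth and compactly supported in $\mathbb R^+$. Hence, in the Laguerre case, the constants in Lemma 2.3 and in the bound (15) of [6] must depend on the function, and not only on $(s,d,D)$. The variance bound and the oracle inequality of [6] are not affected.

### 3.2. Estimation on ℝ⁺ with $f(0)>0$

Suppose that $f$ lies between two positive constants near $0$, and that $\mathbb E\log^2(2+X_1)<\infty$. Take $a=(x\wedge1)^\alpha$, $\alpha\ge0$, in Lemma 2.1(iii). By Theorem 2.4, the rate $r_n$ is attainable around $f\in W$ if and only if $\alpha q<1$, and then $\widehat f_n^{(d)}$ is exactly locally minimax.

For $\alpha=0$ the constant is that of the periodic problem, for every $d$ and every integer $s>d$. The Laguerre weight behaves as $\alpha=s$ at the origin, and $sq>1$ when $d\ge1$. So the loss of rate observed in [6, Section 3] is unavoidable on Laguerre balls. It comes from the vanishing of their weight, and not from the boundary itself.

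### 3.3. Scope of the Results

The factor $L^2$ in (4) is used only for adaptation, and we do not claim that it is the weakest possible. When $\mathcal C(f,D)=\infty$, we show that $r_n$ is not attainable but do not compute the slower rate. The tuning of (3) is chosen for the asymptotic analysis and has not been calibrated numerically.

## 4. PROOFS

The constants $C,c>0$ do not depend on $n$, and $n$ is taken large enough. Every fixed power of $R$ is $n^{o(1)}$. The sample has density $f_n$.

### 4.1. Risk of the Interior Part

Let $l_*=n^{1/(4s+2)}$, so that $r_n=l_*^{4d+2}/n=l_*^{-4(s-d)}$. Fix $\tau\in(0,1)$ with $(1+\tau)(4d+\frac{31}{16})<4d+2$. Put $l_0=\lfloor l_*^{1/2}\rfloor$ and $l_1=\lfloor l_*^{1+\tau}\rfloor\le\sqrt n$. Define
$$c_u=(\eta_uf_n)^*,\qquad p_n(u)=\int\eta_u^2f_n\le CR,\qquad\mathcal E_n(u)=\frac1{2\pi}\int_{|\xi|\ge l_0^2}|\xi|^{2s}|c_u|^2 .$$

**Lemma 4.1.** *Assume $\int_{u-\delta}^{u+\delta}f_n^2\le C_0$. Put $A_l=\|c_u\|_l^2$ and $V_l=p_n(u)|B_l|/(2\pi n)$. Uniformly in such $u$, with $0/0=0$,*
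$$\mathbb E\|\widetilde c_u-c_u\|_l^2\le\frac{A_lV_l}{A_l+V_l}+\frac{CRl^{15/16}}n\qquad(l\le\sqrt n),\tag{5}$$
$$\mathbb E\|\widetilde c_u-c_u\|_l^2\le9A_l+ne^{-\log^2n}\qquad(l_1<l\le\sqrt n).\tag{6}$$

For such $u$ we bound
$$Q_n(u)=\mathbb E\,\frac1{2\pi}\int(|\xi|\vee R^2)^{2d}|\widetilde c_u-c_u|^2d\xi .$$
Three contributions are negligible.

- The remainders in (5), for $l\le l_1$, contribute at most $n^{o(1)}l_1^{4d+31/16}/n$.
- The main terms with $l\le l_0$ are at most $V_l$, and contribute at most $n^{o(1)}l_0^{4d+2}/n$.
- By (6), and since $\widetilde c_u=0$ for $l>\sqrt n$, the blocks $l>l_1$ contribute at most $Cl_1^{-4(s-d)}\mathcal E_n(u)+n^{-1}$.

For the remaining blocks, we use $AV/(A+V)\le(1-\lambda)^2A+\lambda^2V$ with $\lambda=(1-(l^2/\nu)^{s-d})_+$, where $\nu>0$ is arbitrary. For $l>l_0$ and $\xi\in B_l$, we have $R^2\le|\xi|\le l^2\le(1+1/l_0)^2|\xi|$. Hence, uniformly in $\nu$,
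$$\sum_{l_0<l\le l_1}l^{4d}\frac{A_lV_l}{A_l+V_l}\le(1+o(1))\Big[\frac{\mathcal E_n(u)}{\nu^{2(s-d)}}+\frac{p_n(u)\nu^{2d+1}}{\pi n}\int_0^1y^{2d}(1-y^{s-d})^2dy\Big].$$
The integral equals $2(s-d)^2/[(2d+1)(s+d+1)(2s+1)]$. Also
$$\inf_{\nu>0}\big(x\nu^{-2(s-d)}+y\nu^{2d+1}\big)=(x/\theta)^\theta\big(y/(1-\theta)\big)^{1-\theta}.$$
We obtain
$$r_n^{-1}Q_n(u)\le(1+o(1))P_{s,d}\,\mathcal E_n(u)^\theta p_n(u)^{1-\theta}+n^{-c}(1+\mathcal E_n(u)).\tag{7}$$

Let $e_u$ be the inverse Fourier transform of $\widetilde c_u-c_u$. Then $\widehat f^{\rm int}-\chi f_n=\int_U\eta_ue_u\,du$. By the Cauchy–Schwarz inequality,
$$\Big|\int_U\eta_u^{(r)}(x)e_u^{(d-r)}(x)du\Big|^2\le\|\eta^{(r)}\|^2R^{2r}\int_U\mathbf 1_{|u-x|\le\delta}\,|e_u^{(d-r)}(x)|^2du .$$
For $1\le r\le d$ we have $R^{2r}|\xi|^{2(d-r)}\le R^{-2}(|\xi|\vee R^2)^{2d}$. Let $w\ge0$ be bounded and put $w^\delta(u)=\sup_{|x-u|\le\delta}w(x)$. Leibniz's formula and Minkowski's inequality give
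$$\mathbb E\int w\,\big|(\widehat f^{\rm int}-\chi f_n)^{(d)}\big|^2\le(1+C/R)^2\int_Uw^\delta Q_n .\tag{8}$$

**Lemma 4.2.** *Let $(f_n)\in\mathcal S_s(f,\mu)$, let $J\subset O$ be a compact interval, and let $w\ge0$ be continuous on $J$. Then $\int_J\mathcal E_n=O(1)$ and*
$$\limsup_n\int_Jw\,\mathcal E_n^\theta p_n^{1-\theta}\le\int_Jw\,\dot\mu^\theta f^{1-\theta}.$$

*Proof.* Take $\zeta\in C_c^\infty(O)$ with values in $[0,1]$, equal to $1$ near $J$, and put $G_n=\zeta f_n$. For $u\in J$ we have $\eta_uf_n=\eta_uG_n$. Let $\Xi$ be a random variable with density $|\eta^*|^2/2\pi$; it has moments of all orders. Plancherel's formula in the variable $u$ gives
$$\int_J\mathcal E_n\le\frac1{2\pi}\int|G_n^*(\xi)|^2\;\mathbb E\big[|\xi+R\Xi|^{2s}\mathbf 1_{|\xi+R\Xi|\ge l_0^2}\big]d\xi .$$
Since $R=n^{o(1)}$ and $l_0\ge n^c$, the expectation is at most $(1+o(1))|\xi|^{2s}$ for $|\xi|\ge l_0^2/2$. It is $o(1)$ for $|\xi|<l_0^2/2$. Both bounds are uniform in $\xi$.

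As $\zeta f\in H^s$, its energy above the frequency $l_0^2/2$ tends to $0$. Thus (1) yields $\limsup\int_J\mathcal E_n\le\int\zeta^2d\mu$. Shrinking the support of $\zeta$, we get
$$\limsup_n\int_J\mathcal E_n\le\mu(J).$$
We also have $\int_Jp_n\to\int_Jf$.

Divide $J$ into $i$ closed intervals $J'$ of equal length. Apply these two facts and Hölder's inequality on each of them. The upper limit in the lemma is at most
$$\sum_{J'}|J'|\,(\max_{J'}w)\,\Big(\frac{\mu(J')}{|J'|}\Big)^\theta(\max_{J'}f)^{1-\theta}.$$
As $i\to\infty$, the step functions $(\mu(J')/|J'|)^\theta$ converge a.e. to $\dot\mu^\theta$, by Lebesgue's differentiation theorem. They are bounded in $\mathbb L^{1/\theta}(J)$, hence uniformly integrable. The continuity of $w$ and $f$ concludes the proof. □

### 4.2. Proof of Theorem 2.1

We need two lemmas on the edge part. Put
$$\beta_j=\Delta_j((1-\chi)f_n)=\mathbb E\widehat\beta_j,\qquad v_j(x)=b_j\,\mathbb E|Z_{1j}(x)|,\qquad\Omega_j(x)=2^j\rho(x+2^{-j}).$$
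Note that $\int v_j\le C2^j$.

**Lemma 4.3.** *For all $j$ and $x$,*
$$\mathbb E(\widetilde\beta_j-\beta_j)^2\le\min(\beta_j^2,\,Ct_jv_j/n)+3v_je^{-t_j}.$$

**Lemma 4.4.** *For every integer $k\ge0$ and every exponent $\kappa$,*
$$\sum_j\|\Omega_j^k\Delta_jG\|^2\le C\big(\|\rho^kG^{(k)}\|^2+\|G\|^2\big),\tag{9}$$
$$\Big\|\rho^k\Big(\sum_j\Gamma_je_j\Big)^{(k)}\Big\|^2\le C\sum_j\|\Omega_j^ke_j\|^2.\tag{10}$$

Take a compact interval $J\subset O$ whose interior contains $\operatorname{supp}w$. Then $w^\delta\le(w+o(1))\mathbf 1_J$, and Lemma 4.1 applies for $u\in J$. By (7), (8) and Lemma 4.2, the interior part satisfies the bound of the theorem.

By (2), the error of the edge part is $\sum_j\Gamma_j(\widetilde\beta_j-\beta_j)$. By Lemma 4.3, and by (10) with $\kappa=0$ and $k=d$, the levels $2^j\le l_*$ contribute to the risk at most
$$\frac Cn\sum_{2^j\le l_*}2^{j(2d+1)}t_j=o(r_n).$$
For the other levels, observe that $x\in J$, $y\ge x$ and $\chi(y)\ne1$ force $y\ge x+1$. The kernels are one-sided and rapidly decreasing, and $|\widetilde\beta_j|\le n^{-1}\sum_i|Z_{ij}|$. Therefore, for every $r$ and every sample,
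$$\sup_J\big|(\Gamma_j(\widetilde\beta_j-\beta_j))^{(d)}\big|\le C_r2^{-jr}.$$
Taking $r$ large, the levels $2^j>l_*$ also contribute $o(r_n)$. Minkowski's inequality ends the proof. □

### 4.3. Proof of Theorem 2.2

We may assume that the integral in the theorem is positive. Fix $\varepsilon\in(0,1)$. Since $\int_J\dot\mu^\theta\le\mu(J)^\theta|J|^{1-\theta}$ and $w,f$ are continuous, there are finitely many disjoint compact intervals $J\subset\{wf>0\}$, of length at most $\varepsilon$ and with $\mu(J)>0$, such that
$$\sum_J(\min_Jw)\,\mu(J)^\theta(|J|\min_Jf)^{1-\theta}\ge\int w\dot\mu^\theta f^{1-\theta}-\varepsilon.\tag{11}$$

**4.3.1. The prior.** Consider one interval $J=[x_0,x_0+|J|]$. Put $\underline f=\min_Jf$ and define $\nu\asymp n^{1/(2s+1)}$ by
$$\frac{\underline f|J|}{\pi n}\,\nu^{2s+1}\int_0^1(y^{s+d}-y^{2s})dy=\mu(J).\tag{12}$$
Let $\xi_j=\pi j/|J|$, where $j$ ranges over the integers with $\varepsilon\nu\le\xi_j<\nu$. Choose a smooth $\zeta$ supported in the interior of $J$, with $0\le\zeta\le1$ and $\int\zeta\ge(1-\varepsilon)|J|$. Set
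$$\Phi_j(x)=\sqrt{2/|J|}\;\xi_j^{-1}\sin(\xi_j(x-x_0)),\qquad g_j=(\zeta\Phi_j)' .$$
For each integer $r\ge0$, the functions $\xi_j^{1-r}\Phi_j^{(r)}$ are orthonormal in $\mathbb L^2(J)$. Leibniz's formula therefore gives
$$\Big|\sum_j\vartheta_jg_j\Big|_r^2\le(1+C/\nu)\sum_j\xi_j^{2r}\vartheta_j^2\tag{13}$$
for integer $r$. By interpolation (B.4), (13) also holds for $r=s$.

Fix a smooth compactly supported probability density with second moment $1$ and Fisher information at most $1+\varepsilon$. A rescaled smooth truncation of the Gaussian density will do. Let the $\vartheta_j/\tau_j$ be independent with this density, where
$$\tau_j^2=\frac{\underline f}n\big((\nu/\xi_j)^{s-d}-1\big).$$
Do this independently on every $J$, and put $f_\vartheta=f+\sum_J\sum_j\vartheta_jg_j$. Since $s>1/2$, we have $\|f_\vartheta-f\|_\infty\le Cn^{1/(2s+1)-1/2}\to0$. Since $\int g_j=0$, each $f_\vartheta$ is a density.

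**4.3.2. The Bayes risk.** Let $e_j=\xi_j^{-d}\Phi_j^{(d+1)}\mathbf 1_J$. Given the other coordinates, $\langle f_\vartheta^{(d)},e_j\rangle$ is affine in $\vartheta_j$, with slope
$$\langle g_j^{(d)},e_j\rangle=\xi_j^d\Big(|J|^{-1}\int\zeta+O(1/\nu)\Big).$$
The Fisher information of one observation for $\vartheta_j$ is $\int g_j^2/f_\vartheta\le(1+o(1))/\underline f$. By Bessel's inequality and (B.3), the Bayes risk of any estimator in $\mathbb L^2(J)$ is at least
$$\frac{(1-\varepsilon)^2+o(1)}{1+\varepsilon}\sum_j\frac{\xi_j^{2d}}{n/\underline f+\tau_j^{-2}}\ \sim\ \frac{(1-\varepsilon)^2}{1+\varepsilon}\,\frac{\underline f|J|}{\pi n}\,\nu^{2d+1}\int_\varepsilon^1y^{2d}(1-y^{s-d})dy .$$
By (12), the right-hand side equals
$$(1-\varepsilon')P_{s,d}\,r_n\,\mu(J)^\theta(\underline f|J|)^{1-\theta},$$
where $\varepsilon'$ depends only on $(\varepsilon,s,d)$ and tends to $0$ with $\varepsilon$.

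**4.3.3. The energy constraint.** Project the estimator, in $\mathbb L^2(w\,dx)$, on the closed convex hull of the functions $f_\vartheta^{(d)}$. This does not increase the loss, and by (13) it makes the loss bounded.

The sum $\sum_j\xi_j^{2s}\vartheta_j^2$ has $O(\nu)$ independent terms, each of size $O(1/\nu)$. By (12), its mean tends to a limit strictly below $\mu(J)$. By Hoeffding's inequality, it exceeds $\mu(J)$ with probability at most $e^{-c\nu}=o(r_n)$.

We can therefore choose $\vartheta=\vartheta(n)$ such that $\sum_j\xi_j^{2s}\vartheta_j^2\le\mu(J)$ on every $J$ and, by (11), such that $f_n^\varepsilon=f_{\vartheta(n)}$ satisfies
$$\liminf_nr_n^{-1}\mathbb E_{f_n^\varepsilon}\int w\big(\widetilde f_{n,d}-(f_n^\varepsilon)^{(d)}\big)^2\ge(1-\varepsilon')P_{s,d}\Big(\int w\dot\mu^\theta f^{1-\theta}-\varepsilon\Big).\tag{14}$$
By (13), any defect measure of a subsequence of $f_n^\varepsilon-f$ is carried by the intervals $J$, and gives each of them a mass at most $\mu(J)$. By Lemma 1.1, for all $\phi\in C_c^\infty(O)$,
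$$\limsup_n|\phi(f_n^\varepsilon-f)|_s^2\le\int\phi^2d\mu+\varepsilon\,\|(\phi^2)'\|_\infty\,\mu(\operatorname{supp}w).\tag{15}$$

Choose a sequence $(\phi_i)$ that is dense in $C_c^\infty(O)$ for the $C^k$ norm, $k>s$, with $\phi_1=1$ on $\operatorname{supp}w$. For $\varepsilon=1/i$, $i\ge2$, there is $n_i$ beyond which the following hold: $|f_n^\varepsilon-f|\le f/i$, and the bounds (14) and (15), the latter for $\phi_1,\dots,\phi_i$, are satisfied up to $1/i$.

Take $(n_i)$ increasing and set $f_n=f_n^{1/i}$ for $n_i\le n<n_{i+1}$. The test function $\phi_1$ shows that $f_n-f$ is bounded in $H^s$. So (1) extends from the $\phi_i$ to all test functions, and $(f_n)$ has the required properties. □

### 4.4. Proof of Theorem 2.3

**Lemma 4.5.** *Assume (H2) and fix $c_0>0$. For $n$ large and all $g\in W$,*
$$\int_U\int\mathbf 1_{\rho(u)|\xi|\ge n^{c_0}}\,(\rho(u)|\xi|)^{2s}|(\eta_ug)^*(\xi)|^2d\xi\,du\le C\|g\|_W^2,\tag{16}$$
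$$\sum_j\int\mathbf 1_{\Omega_j\ge n^{c_0}}\,\Omega_j^{2s}\,|\Delta_j((1-\chi)g)|^2\le C\|g\|_W^2.\tag{17}$$

The sequence $(f_n)$ is bounded in $W$, and $f_n\to f$ in $\mathbb L^2_{\rm loc}$ by Rellich's theorem. Condition (4) prevents any loss of mass, so $f$ is a density. We work along a subsequence that realizes the upper limit of the normalized risk and for which $f_n-f$ has a defect measure $\mu$.

**4.4.1. The interior part.** Lemma 4.1 applies on the whole of $U$. Since $\rho\ge\delta^\kappa$ on $U$, (16) gives
$$\int_U\rho^{2s}\mathcal E_n\le C,\qquad\int_U(1+\mathcal E_n)\le n^{o(1)}.$$
By (7) and (8), the normalized risk of the interior part is at most
$$(1+o(1))P_{s,d}\int_U\mathcal E_n^\theta p_n^{1-\theta}+o(1).$$

Let $J'$ and $J$ be compact intervals of $I$, with $J'$ in the interior of $J$. For $u\in U$, the values of $\rho$ on the support of $\eta_u$ are comparable to $\rho(u)$. Hölder's inequality gives
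$$\int_{U\setminus J}\mathcal E_n^\theta p_n^{1-\theta}\le\Big(\int_U\rho^{2s}\mathcal E_n\Big)^\theta\Big(\int_{U\setminus J}\omega p_n\Big)^{1-\theta}\le C\Big(\int_{I\setminus J'}\omega f_n\Big)^{1-\theta}.\tag{18}$$
By (4), the right-hand side tends to $0$ as $J'\uparrow I$, uniformly in $n$. On $J$ we apply Lemma 4.2. The upper limit of the normalized interior risk is thus at most
$$P_{s,d}\int_I\dot\mu^\theta f^{1-\theta}\le P_{s,d}\Big(\int a\,d\mu\Big)^\theta\Big(\int a^{-q}f\Big)^{1-\theta}.$$
By (H1), this is at most the announced bound.

**4.4.2. The edge part.** It remains to show that the edge risk is $o(r_n)$. Fix $\varepsilon\in(0,1)$ and let
$$H_j=\{x\in I:\ 4^{jd}\le\varepsilon r_n\,\Omega_j(x)^{2s}\}.$$
By (10), used with $\kappa=0$ and $k=d$, and by Lemma 4.3, the edge risk is at most
$$C\sum_j4^{jd}\int_{H_j}\beta_j^2+\frac Cn\sum_j4^{jd}t_j\int_{I\setminus H_j}v_j+C\sum_j2^{j(2d+1)}e^{-t_j}.\tag{19}$$
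The last sum is $o(1/n)$. On $H_j$ we have $\Omega_j\ge r_n^{-1/(2s)}$. So, by (17), the first term is at most $C\varepsilon r_n$, with $C$ independent of $\varepsilon$.

In the second term, write $v_j$ as an integral over the observation $y$, and put $z=2^j(y-x)\ge1$. On $\mathbb R^+$ we have $y\le z(x+2^{-j})$. Hence $\rho(y)\le z^\kappa\rho(x+2^{-j})$, which is also true on $\mathbb R$. Thus $x\notin H_j$ implies
$$2^{2j(s-d)}\le(\varepsilon r_n)^{-1}z^{2s\kappa}\rho(y)^{-2s}.\tag{20}$$
The sum of $2^{j(2d+1)}$ over the $j$ satisfying (20) is at most $C(\varepsilon r_n)^{-q}z^{2s\kappa q}\omega(y)$.

If $\chi(y)\ne1$, then $L(y)\ge\log(R/3)$, and so $\log n\le CL(y)^{5/4}$. For these $y$, (20) gives $t_j\le C_\varepsilon L(y)^{15/8}(1+\log z)^{3/2}$. We integrate in $z$ against $|\psi_0|+|\psi_1|$ and use $r_n^{-q}/n=r_n$. The second term of (19) is at most
$$C_\varepsilon r_n\int_{\chi\ne1}\omega L^{15/8}f_n\le C_\varepsilon r_n(\log n)^{-1/10}\int\omega L^2f_n=o(r_n).$$
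Since $\varepsilon$ is arbitrary, the proof is complete. □

### 4.5. Proof of Theorem 2.4

(i) Let $0<D'<D$, and let $J\subset I$ be a compact interval with $\int_Jf>0$. Apply Theorem 2.2 with $\mathbf 1_J\le w\le1$ and
$$d\mu=D'\,\frac{a^{-1-q}f\,\mathbf 1_J}{\int_Ja^{-q}f}\,dx .$$
By (H1) and Lemma 1.1, the resulting densities satisfy
$$f_n\to f\text{ weakly in }W,\qquad\limsup N(f_n-f)\le D',\qquad|f_n-f|\le o(1)f.\tag{21}$$
So they eventually belong to $\mathcal F$. Since $(1+q)\theta=q$, the lower bound equals $P_{s,d}D'^\theta(\int_Ja^{-q}f)^{1-\theta}$. Let $D'\uparrow D$ and $J\uparrow I$.

(iii) Any sequence $(h_n)$ in $\mathcal F$ is bounded in $W$ and satisfies (4). Along a subsequence it converges weakly to some $h\le(1+\epsilon)f$. Moreover
$$N(h_n-h)=N(h_n-f)-N(h-f)+o(1)\le D+o(1).$$
Theorem 2.3 gives the result.

(ii) Replace $\widetilde\beta_j$ in (3) by $\widehat\beta_j\mathbf 1_{I\setminus H_j}$. As $\operatorname{Var}\widehat\beta_j\le v_j/n$, (19) holds with $t_j$ replaced by $1$ and without its last term. The computation following (20) shows that the new series converges almost surely in $H^d(I)$. It also shows that, uniformly on $\mathcal F$, the edge risk is at most
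$$C\varepsilon r_n+C_\varepsilon r_n\int_{\chi\ne1}\omega f=(C\varepsilon+o(1))r_n .$$
The analysis of the interior part used (4) only to prevent loss of mass and to control (18). The domination $h_n\le2f$ does both. We conclude as in (iii) and let $\varepsilon\to0$. □

### 4.6. Proof of Corollaries 2.1 and 2.2

For a density, $|\langle f,\varphi_0\rangle|\le\|\varphi_0\|_\infty$. So both sets of densities are bounded in $W$. The three-term recurrences and (B.4) give
$$\||x|^{s\wedge1}f\|\le C\|f\|_W\ \ \text{(Hermite)},\qquad\|x^{(s\wedge2)/2}f\|\le C\|f\|_W\ \ \text{(Laguerre)}.$$
Both exponents exceed $1/2$. By the Cauchy–Schwarz inequality, the part of (4) at infinity is uniformly bounded. In the Laguerre case, the part near $0$ is bounded if $\gamma<d+1$, that is, if $s>2d(d+1)$.

If $f_n\to f$ weakly within the ball, then $\limsup N(f_n-f)\le D-N(f)$. The envelope condition passes to the limit. Theorem 2.3, applied along subsequences, gives the upper bounds.

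For the lower bounds, take $f$ satisfying the constraints strictly, and $D'<D-N(f)$. The sequence (21) eventually satisfies the constraints, which gives the lower bound $\mathcal C(f,D-N(f))$.

In the Hermite case, choose the standard normal density, for which $N(f)=0$. In the Laguerre case, every $f\in\mathcal F$ is approached by its convex combinations with a strictly admissible density, and this gives the supremum.

Finally, let $s\le2d(d+1)$. Mix a strictly admissible density with a small proportion of $x^de^{-x}/d!$. The mixture is strictly admissible and has $\mathbb EX_1^{-\gamma}=\infty$. □

### 4.7. Proof of Proposition 3.1

Suppose that the ratio is bounded along a subsequence. By [6, Proposition 2.1], the risk at $f$ is at least $(cm^{d+1/2}-\|f^{(d)}\|^2)/n$ for large $m$. Hence $m_n\le M_n:=C_1n^{2/(2s+1)}$.

Fix $x_0$ with $f(x_0)>0$. Choose a smooth $\zeta$ supported in $[x_0,2x_0]\cap\{f>0\}$, with $\|\zeta\|^2=Dx_0^{-s}$. Put
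$$\xi=4\sqrt{M_n/x_0},\qquad g_n(x)=\xi^{-s-1}\big(\zeta(x)\sin\xi x\big)'.$$
Then $|g_n|_r^2\sim\frac12Dx_0^{-s}\xi^{2(r-s)}$ for every $r\ge0$. By (H1), $\limsup N(g_n)\le D/2$. So $f\pm g_n\in\mathcal F(f,D,\epsilon)$ eventually.

Let $S$ be the span of $\ell_0,\dots,\ell_{m_n-1}$ and let $t\in S$. Identity (A.1) below, with $k=1$, gives $\|t'\|_{\mathbb L^2(x_0,\infty)}\le(1+\sqrt{2M_n/x_0})\|t\|$. Therefore
$$|\langle g_n^{(d)},t\rangle|=|\langle g_n^{(d-1)},t'\rangle|\le\tfrac12\|g_n^{(d)}\|\,\|t\|.$$
One of the two functions $(f\pm g_n)^{(d)}$ is thus at squared distance at least $\frac34\|g_n^{(d)}\|^2\ge cx_0^{-d}r_n$ from $S$, with $c$ independent of $x_0$. The estimator takes its values in $S$, and $x_0$ can be arbitrarily small. This is a contradiction. □

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

### A.1. Proof of Lemma 1.1

Let $\Lambda$ be the Fourier multiplier $\langle\xi\rangle^s=(1+\xi^2)^{s/2}$. Let $G_n=\zeta_0g_n$ with $\zeta_0\in C_c^\infty(O)$. We have
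$$|\langle\xi\rangle^s-\langle\xi'\rangle^s|\le C\langle\xi-\xi'\rangle^{s+2}\langle\xi'\rangle^{s-1}.$$
Young's inequality gives $\|\Lambda(\zeta G_n)-\zeta\Lambda G_n\|\le C_\zeta\|G_n\|_{H^{s-1}}\to0$. Also $\|\Lambda(\zeta G_n)\|^2-|\zeta G_n|_s^2\to0$.

So any vague limit of the measures $|\Lambda G_n|^2dx$ is a defect measure on the interior of $\{\zeta_0=1\}$. Exhaust $O$ and extract diagonally. □

### A.2. Proof of Lemma 2.1

**A.2.1. The Hermite and Laguerre cases.** Put $g_j=\langle g,\varphi_j\rangle$, and let
$$\mathcal D_k=2^{-k/2}(x+\partial)^k\ \ \text{(Hermite)},\qquad\mathcal D_k=(x/2)^{k/2}(1+\partial)^k\ \ \text{(Laguerre)}.$$
We have $(x+\partial)h_j=\sqrt{2j}\,h_{j-1}$. We also have $(1+\partial)^k\ell_j=\sqrt2(-2)^kL_{j-k,(k)}(2x)e^{-x}$ for $j\ge k$, and $0$ for $j<k$, where $L_{j,(k)}$ is the generalized Laguerre polynomial. Orthogonality gives
$$\|\mathcal D_kg\|^2=\sum_jj(j-1)\cdots(j-k+1)\,g_j^2.\tag{A.1}$$
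This holds for finite expansions, and by closure whenever $\sum j^kg_j^2<\infty$. That includes $C_c^\infty(I)$, because the $\varphi_j$ are eigenfunctions, with eigenvalues $2j+1$, of $-\partial^2+x^2$ or $-\partial x\partial+x$. The leading term of $\mathcal D_k$ is $\sigma^k\partial^k$, where $\sigma^{2s}=a$.

Fix an integer $k>s$ and finitely many $\zeta_i\in C_c^\infty(I)$ with $\sum\zeta_i^2\le1$. Let $\underline\sigma_i$ and $\overline\sigma_i$ be the extreme values of $\sigma$ on $\operatorname{supp}\zeta_i$. We claim that, for every $\varepsilon>0$,
$$\sum_i\underline\sigma_i^{2s}|\zeta_ig|_s^2\le(1+\varepsilon)N(g)+C\|g\|^2,\tag{A.2}$$
$$N\Big(\sum_i\zeta_iG_i\Big)\le(1+\varepsilon)\sum_i\overline\sigma_i^{2s}|G_i|_s^2+C\sum_i\|G_i\|^2.\tag{A.3}$$
At order $k$ in place of $s$, these follow from (A.1) and Leibniz's formula. The leading terms are controlled by $\sum\zeta_i^2\le1$, with the Cauchy–Schwarz inequality for (A.3). The other terms live on a compact interval and are absorbed by (B.5).

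The maps $g\mapsto(\zeta_ig)_i$ and $(G_i)_i\mapsto\sum\zeta_iG_i$ are contractions in $\mathbb L^2$. So (B.4), together with $((1+\varepsilon)x^k+C)^{s/k}\le(1+\varepsilon)x^s+C'$, proves the claim.

The inclusions in (H1) follow. If $g_n\to0$ weakly in $W$, then $\|g_n\|\to0$, since the embedding of $W$ in $\mathbb L^2$ is compact. Take $\zeta_i$ with small supports and $\sum\zeta_i^2=1$ on a large compact set. Then (A.2) gives $\liminf N(g_n)\ge\int a\,d\mu$. For sequences supported in that compact set, (A.3) with $G_i=\zeta_ig_n$ gives the matching upper bound.

For (H2), we have $\|\rho^kG^{(k)}\|^2\le C\sum_j(j+1)^k\langle G,\varphi_j\rangle^2$. In the Hermite case this follows from the recurrence for $h_j'$. In the Laguerre case, expand $\partial^k=((1+\partial)-1)^k$, and use (A.1) and $\rho^k\le x^{r/2}$ for $r\le k$. Taking $G=\sum_{j<4^i}g_j\varphi_j$, we get
$$\mathcal K_i(g)^2\le C\sum_j\min(1,4^{-i}(j+1))^kg_j^2 .$$
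Multiply by $4^{is}$ and sum over $i$.

**A.2.2. The weighted case.** The inclusions follow from (B.5). The rest of (H1) holds because $\mu$ is the vague limit of $|g_n^{(s)}|^2dx$.

For (H2), take $k=s+1$ and $G=\sum_j\Gamma_j(\mathbf 1_{\Omega_j\le2^i}\Delta_jg)$. By (2), and by (10) at orders $0$ and $k$,
$$\mathcal K_i(g)^2\le C\sum_j\int\min(1,2^{-i}\Omega_j)^{2k}|\Delta_jg|^2 .$$
Hence $\sum_i4^{is}\mathcal K_i(g)^2\le C\sum_j\|\Omega_j^s\Delta_jg\|^2$, and (9) at order $s$ concludes. □

### A.3. Proof of Lemma 4.1

We drop the indices $u,l$ and work in $\mathbb L^2(B_l,d\xi/2\pi)$, viewed as a real Hilbert space. The vector $\widehat c$ is the mean of $n$ copies of $Y=\eta_u(X)e^{-i\xi X}$. We have $\|Y\|^2\le b^2:=CRl$ and $\mathbb E\|Y\|^2=nV$.

If $\phi$ is a unit vector, its inverse Fourier transform $\check\phi$ satisfies $\|\check\phi\|_2=1$ and $\|\check\phi\|_\infty^2\le Cl$. By the Cauchy–Schwarz inequality,
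$$\mathbb E\langle Y,\phi\rangle^2\le\int\eta_u^2f_n|\check\phi|^2\le CR\|\check\phi\|_4^2\le v:=CRl^{1/2}.$$
In particular $A\le v$.

Let $z=\widehat c-c$. Then $\mathbb E\|z\|^2=V-A/n$. Separating the diagonal and off-diagonal terms of $\|z\|^2$ gives $\operatorname{Var}\|z\|^2\le Cb^4/n^3+2vb^2/n^2$. For $l\le\sqrt n$, it follows that
$$\mathbb E\big|\|z\|^2-V\big|\le CRl^{3/4}/n,\qquad\mathbb E|\widehat V-V|\le CRl^{7/8}/n,\tag{A.4}$$
where the second bound uses $\eta_u^2\le CR$.

The function $F(x,y)=(x-y^2/x)_+$, with $F(0,y)=0$, is 2-Lipschitz in each variable on $[0,\infty)^2$. Let $\lambda=A/(A+V)$. Then
$$\|\widetilde c\|=F(\|\widehat c\|,\widehat V^{1/2}),\qquad\lambda\sqrt{A+V}=F(\sqrt{A+V},V^{1/2}).$$
Since $\widetilde c$ and $\lambda\widehat c$ are nonnegative multiples of $\widehat c$,
$$\|\widetilde c-\lambda\widehat c\|\le3\big|\|\widehat c\|-\sqrt{A+V}\big|+2|\widehat V-V|^{1/2}.$$
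Comparing both $\|\widehat c\|$ and $\sqrt{A+V}$ with $\sqrt{A+\|z\|^2}$, we find
$$\big|\|\widehat c\|-\sqrt{A+V}\big|\le2|\langle c,z\rangle|/\sqrt A+\big|\|z\|^2-V\big|^{1/2}.$$
We have $\mathbb E\langle c,z\rangle^2\le Av/n$. With (A.4), this gives $\mathbb E\|\widetilde c-\lambda\widehat c\|^2\le CRl^{7/8}/n$. On the other hand,
$$\mathbb E\|\lambda\widehat c-c\|^2\le AV/(A+V)\le CRl/n .$$
Minkowski's inequality yields (5).

For (6), apply (B.1) and Hoeffding's inequality with $t=\log^2n$. Outside an event of probability $2e^{-t}$,
$$\|z\|^2\le V+n^{o(1)}l^{3/4}/n,\qquad\widehat V\ge V+l^{7/8}/(\pi n)-n^{o(1)}l/n^{3/2}.$$
As $l>l_1$, these bounds imply $\|z\|^2\le\widehat V$ for large $n$. Then
$$\|\widetilde c\|=F(\|c+z\|,\widehat V^{1/2})-F(\|z\|,\widehat V^{1/2})\le2\|c\|,$$
so that $\|\widetilde c-c\|^2\le9A$. On the exceptional event, use $\|\widetilde c-c\|\le2b$. □

### A.4. Proof of Lemma 4.3

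Drop $j$ and $x$. We have $|Z_i|\le b$, $\mathbb EZ_1^2\le v$ and $b|\beta|\le v$. Let $B=\{|\widehat\beta-\beta|>T\}$. Since $|Z_1-\beta|\le2bt$, the event $B$ implies
$$\Big|\sum_{i\ge2}(Z_i-\beta)\Big|>\Big(2t\sum_{i\ge2}Z_i^2\Big)^{1/2}+6bt .$$
This last event is independent of $Z_1$, and has probability at most $3e^{-t}$ by (B.2). By Jensen's inequality and symmetry,
$$\mathbb E[(\widehat\beta-\beta)^2\mathbf 1_B]\le\mathbb E[(Z_1-\beta)^2\mathbf 1_B]\le3ve^{-t}.$$
Outside $B$, if the coefficient is kept, then $|\widehat\beta-\beta|\le T<|\beta|$. Hence $\mathbb E(\widetilde\beta-\beta)^2\le\beta^2+3ve^{-t}$.

We also have $|\widetilde\beta-\beta|\le|\widehat\beta-\beta|+2T$. So the risk is at most $C(tv/n+b^2t^2/n^2)$. The two bounds give the lemma, because $\min(\beta^2,b^2t^2/n^2)\le tv/n$. □

### A.5. Proof of Lemma 4.4

If $\Psi$ is a Schwartz function with zero integral, then $\sup_\xi\sum_j|\Psi^*(2^{-j}\xi)|^2<\infty$.

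All moments of $\psi_1$ vanish. So $\psi_1=\Psi^{(k)}$ for such a function $\Psi$, supported in $[1,\infty)$. For $j\ge1$,
$$2^{jk}\Delta_jG(x)=(-1)^k\,2^j\int\Psi(2^j(y-x))G^{(k)}(y)dy .$$
Let $E_t=\{x\in I:\rho(x)^{2k}>t\}$. As $\rho$ is nondecreasing, this integral only involves $y\in E_t$ when $x+2^{-j}\in E_t$. By Plancherel's formula,
$$\sum_{j\ge1}4^{jk}\int_I\mathbf 1_{x+2^{-j}\in E_t}|\Delta_jG|^2dx\le C\int_{E_t}|G^{(k)}|^2 .$$
Integrating over $t\in(0,1)$ gives (9), the term $j=0$ being at most $C\|G\|^2$.

For $j\ge1$, the kernel of $\Gamma_j$ is a dilate of a fixed Schwartz function supported in $[1,\infty)$, whose integral is $6-6=0$. Plancherel's formula and the Cauchy–Schwarz inequality give
$$\Big\|\Big(\sum_j\Gamma_je_j\Big)^{(k)}\Big\|^2\le C\sum_j4^{jk}\|e_j\|^2 .$$
On $E_t$, the function $\Gamma_je_j$ depends only on $e_j\mathbf 1_{E_t}$. So the same inequality holds with all norms taken over $E_t$. Integrate over $t$ and use $2^j\rho\le\Omega_j$ to get (10). □

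### A.6. Proof of Lemma 4.5

In case (16), let $\mathcal Ag(u,\xi)=(\eta_ug)^*(\xi)$ and $\Omega=\rho(u)|\xi|$. In case (17), let $\mathcal Ag(j,x)=\Delta_j((1-\chi)g)(x)$ and $\Omega=\Omega_j(x)$. In both cases $\|\mathcal Ag\|\le C\|g\|$.

Let $I_\delta=(\delta,\infty)$ if $I=\mathbb R^+$, and $I_\delta=\mathbb R$ otherwise. Leibniz's formula, preceded by (9) in the second case, gives
$$\|\Omega^k\mathcal AG\|\le C\Big(\|\rho^kG^{(k)}\|+\|G\|+R^k\sum_{r<k}\|G^{(r)}\|_{\mathbb L^2(I_\delta)}\Big).$$
On $I_\delta$ we have $\rho\ge R^{-\kappa}$. Apply (B.5) with $\varepsilon=R^{-k(1+\kappa)}$. The right-hand side is at most $C(\|\rho^kG^{(k)}\|+R'\|G\|)$, where $R'=n^{o(1)}$.

For $2^i\ge n^{c_0}/2$ we have $2^{-ik}R'\le1$. Writing $g=(g-G)+G$ and optimizing in $G$, we obtain
$$\|\mathbf 1_{\Omega\ge2^i}\mathcal Ag\|\le C\mathcal K_i(g)+C2^{-ik}R'\|g\| .$$
Square, multiply by $4^{is}$, and sum over these $i$. By (H2), the total is at most $C\|g\|_W^2+CR'^2n^{-2c_0(k-s)}\|g\|^2\le C\|g\|_W^2$. □

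## APPENDIX B. SOME INEQUALITIES

**(B.1) Talagrand's inequality, in the form of [4].** Let $z$ be the centered mean of $n$ i.i.d. copies of a vector $Y$ in a separable Hilbert space. Assume that $\|Y\|\le b$ and that $\mathbb E\langle Y,\phi\rangle^2\le v$ for all unit vectors $\phi$. With probability at least $1-e^{-t}$,
$$\|z\|\le\mathbb E\|z\|+\sqrt{2t(v+4b\,\mathbb E\|z\|)/n}+2bt/(3n).$$

**(B.2) Empirical Bernstein inequality [1, Theorem 1].** Let $Z_1,\dots,Z_m$ be i.i.d. with $|Z_i|\le b$. With probability at least $1-3e^{-t}$,
$$\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\le\Big(2t\sum_iZ_i^2\Big)^{1/2}+6bt .$$

**(B.3) Van Trees inequality [15].** Let $f_t=f_0+tg$ be densities for $t$ in a compact interval, with $|g|\le Cf_t$. Let $t$ have a smooth prior density supported in that interval, with Fisher information $\mathcal I$. Any estimator $T$ based on $n$ observations satisfies
$$\mathbb E(T-t)^2\ge\Big(n\sup_t\int g^2/f_t+\mathcal I\Big)^{-1}.$$

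**(B.4) Interpolation with change of weights [27].** Suppose that a linear map has norm at most $M_i$ from $\mathbb L^2(u_i)$ to $\mathbb L^2(v_i)$, for $i=0,1$. For $0<t<1$, it has norm at most $M_0^{1-t}M_1^t$ from $\mathbb L^2(u_0^{1-t}u_1^t)$ to $\mathbb L^2(v_0^{1-t}v_1^t)$.

**(B.5) Intermediate derivatives.** On an interval, for integers $0\le r<k$ and $0<\varepsilon\le1$,
$$\|G^{(r)}\|\le C\big(\varepsilon\|G^{(k)}\|+\varepsilon^{-k}\|G\|\big),$$
where $C$ depends only on $k$ and on a lower bound for the length of the interval.
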